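\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\etr}{E_{\mathrm{tr}}}
\newcommand{\esy}{E_{\mathrm{sy}}}

\title{Optimal accuracy of sampled-data synchronization for multi-agent systems governed by parabolic PDEs with Dirichlet boundary disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how accurately stable one-dimensional reaction--diffusion agents can be synchronized when Dirichlet boundary disturbances must be rejected from point samples of the outputs. With continuous measurements, Bi, Zheng, Zhu, and Zhang achieved exact asymptotic rejection for this model. Suppose instead that exact samples are taken at least $h$ apart, with $h$ small, and that the $m$-th derivative of each boundary disturbance is bounded by $L$. Without in-domain disturbances, the least worst-case asymptotic error in the max-norm has order $Lh^{m-1/2}$ if the flux at the disturbed end is sampled, $Lh^{m/2}$ if the state at the far end is sampled, and $Lh^{m-1/4}$ if both are sampled. For $m=1$, each sensor alone thus gives $h^{1/2}$, the two together give $h^{3/4}$, and order $h$ is impossible. With both sensors, we also find the optimal order for every bound on the in-domain disturbances. It shows that the order $h^{m-1/4}$ requires an in-domain gain that is exponential in $h^{-1/2}$. The lower bounds hold for all deterministic sampled-data controllers, including nonlinear, centralized, and self-triggered ones. They are matched by explicit linear controllers with periodic sampling and no communication between agents.
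\end{abstract}

\section{Introduction}
Rejection of unknown boundary inputs is a basic task in the control of partial differential equations (PDEs) and of multi-agent systems (MASs) governed by them. A successful approach is to pass the measured output through an inverse of the plant and to subtract the resulting estimate from the input; see \cite{FG} for the heat equation and \cite{HP} for abstract boundary control systems. Recently, Bi, Zheng, Zhu, and Zhang \cite{BZZZ} used this approach to synchronize reaction--diffusion agents with Dirichlet boundary disturbances. Each agent measures the flux at the disturbed end, which drives a disturbance observer, and the state at the far end, which is sent to a neighbor. When no other disturbance is present, the tracking and synchronization errors decay exponentially. In-domain disturbances and implementation errors are treated as additional inputs, with respect to which input-to-state stability (ISS) is proved in the max-norm.

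These estimates leave open how small the errors of a digital implementation can be made. The question is particularly delicate for the model of \cite{BZZZ}, because the measured flux behaves like a derivative of order $1/2$ of the disturbance. It is rougher than the signal that has to be recovered from it.

Several related problems have been studied. For parabolic PDEs, sufficient conditions on the sampling period are known for stabilization \cite{KK,RDK,WF} and for state estimation \cite{KAG}. Optimal recovery of an initial temperature from time samples is treated in \cite{DZ}, and recovery of a boundary input from a remote sensor is the classical inverse heat conduction problem \cite{BBS}. In finite dimensions, sampling is known to create unstable zeros \cite{AHS}, which obstruct causal reconstruction \cite{YNK}. We know of no earlier result that gives the best rejection accuracy for the present model as a function of the sampling period.

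There are two difficulties.
\begin{itemize}
\item For the design, neither sensor suffices. In the flux samples, a small fast oscillation can mask a much larger slow disturbance. The far-end samples see the disturbance only after infinite smoothing, and the causal inversion used below has a lag of order $\sqrt h$ for sampling period $h$.
\item For the lower bound, a disturbance must be hidden exactly from both sensors. It is not enough to make the far-end response exponentially small, since a controller may have exponentially large gains. The optimal one does.
\end{itemize}

We consider boundary disturbances whose $m$-th derivative is bounded by $L$ and exact point samples that are at least $h$ apart, with $h$ small. The contributions are as follows.
\begin{enumerate}[(i)]
\item Without in-domain disturbances, a sampled version of the observer of \cite{BZZZ} has worst-case asymptotic error of order $Lh^{m-1/2}$. No deterministic controller using only the flux has a better order. With only the far-end output, the optimal order is $Lh^{m/2}$.
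\item A linear controller that combines the two outputs improves the error to order $Lh^{m-1/4}$. No deterministic controller improves this order, even if it collects the samples of all agents and chooses the sampling instants from past samples. Direct samples of the disturbance would give $O(Lh^m)$, so a factor $h^{1/4}$ is lost for every $m$.
\item With both outputs, we find the optimal order for every bound on the in-domain disturbances. In particular, a large asymptotic gain $\gamma$ with respect to these disturbances permits an improvement of $Lh^{m-1/2}$ by a factor of order $\min\{\sqrt{\ln\gamma},h^{-1/4}\}$, and no more.
\end{enumerate}

The proofs use several classical ideas. The filter for the far-end samples is a difference version of the Hirschman--Widder inversion of convolution transforms \cite{HW}, built from the difference operators of exponential B-splines \cite{UB}. The two estimates are combined as in a complementary filter \cite{Hig}. The lower bounds use the indistinguishability principle of optimal recovery \cite{MR} and the flat parametrization of the heat equation \cite{LMR}. Their main new ingredient is Lemma~\ref{lem:interp}, which prescribes the far-end samples while keeping the flux samples zero, at cost $\exp(C/\sqrt h)$.

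Section~\ref{sec:setting} formulates the problem. Section~\ref{sec:main} gives the controller and the main results. Section~\ref{sec:io} treats well-posedness and the input--output maps of one agent. The main results are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

\medskip
\noindent\textit{Notation:} The symbols $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the supremum norm and the $L^1$ norm. Convolution in time is denoted by $*$, the identity by $I$, and the imaginary unit by $\ii$. The letters $c$ and $C$ stand for positive constants that depend only on the plant parameters $\alpha,\lambda,l$ and on $m$. They may change from line to line, except for the numbered constants $c_0,c_1,C_1,C_2$. We write $A\asymp B$ if $cB\le A\le CB$.

\section{Problem Setting and Preliminaries}\label{sec:setting}
Let $\alpha,\lambda,l>0$ and $N\ge2$. As in \cite{BZZZ}, agent $i\in\{1,\dots,N\}$ is described, for $x\in(0,1)$ and $t>0$, by
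\begin{subequations}\label{agent}
\begin{align}
u^{(i)}_t&=\alpha u^{(i)}_{xx}-\lambda u^{(i)}+f^{(i)},\\
u^{(i)}(0,t)&=q^{(i)}(t)+U_0^{(i)}(t),\qquad
u_x^{(i)}(1,t)=-lu^{(i)}(1,t)+U_1^{(i)}(t),\\
y^{(i)}(t)&=u_x^{(i)}(0,t),\qquad z^{(i)}(t)=u^{(i)}(1,t).
\end{align}
\end{subequations}
Here $U_0^{(i)},U_1^{(i)}$ are the inputs, $y^{(i)}$ is the flux output, and $z^{(i)}$ is the far-end output. The reference $u^{\rm ref}$ solves the same PDE without a source, with $u^{\rm ref}(0,t)=r(t)$ and $u^{\rm ref}_x(1,t)=-lu^{\rm ref}(1,t)$, where $r$ is a known $C^1$ function. All initial data belong to $C([0,1])$.

Fix an integer $m\ge1$. For $L>0$ and $a\ge0$, let $\cD(L,a)$ be the class of disturbances such that, for every $i$, $q^{(i)}$ is of class $C^m$, $f^{(i)}$ is continuous, and
\[
\|\partial_t^mq^{(i)}\|_\infty\le L,\qquad \|f^{(i)}\|_\infty\le a .
\]

\begin{definition}\label{def:controller}
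Let $O\in\{y,z,yz\}$ indicate the available outputs, and let $h>0$ and $t_0=0$. A \emph{sampled-data controller with dwell time $h$} is a deterministic rule of the following form. For each $k\ge0$, from the values of the available outputs of all agents at $t_1,\dots,t_k$, it selects the next instant $t_{k+1}\ge t_k+h$ and the inputs of all agents on $(t_k,t_{k+1}]$. Each selected input is the restriction of a function in $C^1([t_k,t_{k+1}])$.
\end{definition}

The rule need not be linear or continuous. It may depend on the reference and on all parameters, including $L$ and $a$. The asymptotic tracking and synchronization errors are
\[
\etr:=\limsup_{t\to\infty}\max_i\|u^{(i)}(\cdot,t)-u^{\rm ref}(\cdot,t)\|_\infty,\qquad
\esy:=\limsup_{t\to\infty}\max_{i,j}\|u^{(i)}(\cdot,t)-u^{(j)}(\cdot,t)\|_\infty .
\]
Let $E$ be either of these two errors, and define
\[
\cE_O(h,L,a):=\inf_{\text{controllers}}\ \sup_{\cD(L,a),\ \text{initial data}}E .
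\]
All results hold for both choices of $E$. Since $\esy\le2\etr$, it suffices to prove upper bounds for $\etr$ and lower bounds for $\esy$.

The effect of the disturbances on one agent is described by
\begin{equation}\label{w}
w_t=\alpha w_{xx}-\lambda w+f,\qquad w(0,t)=q(t),\qquad w_x(1,t)=-lw(1,t),
\end{equation}
with outputs $Y(t):=w_x(0,t)$ and $Z(t):=w(1,t)$. With $p^2=(s+\lambda)/\alpha$, define the entire functions of $s$
\begin{equation}\label{g}
g(x,s):=\cosh(p(1-x))+\frac{l\sinh(p(1-x))}{p},\qquad
\Delta(s):=g(0,s),\qquad P(s):=-g_x(0,s).
\end{equation}
They satisfy $\alpha g_{xx}=(s+\lambda)g$, $g(1,s)=1$, and $g_x(1,s)=-l$. The transfer functions from $q$ to $Z$ and to $Y$ are therefore $1/\Delta$ and $-P/\Delta$. By Sturm--Liouville theory, the zeros of $\Delta$ and of $P$ are simple. They are the points $-\nu_j$ and $-\mu_j$, $j\ge1$, respectively, where
\begin{align*}
\nu_j&=\lambda+\alpha\xi_j^2, & \xi_j\cos\xi_j+l\sin\xi_j&=0, & (j-\tfrac12)\pi&<\xi_j<j\pi,\\
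\mu_j&=\lambda+\alpha\tilde\xi_j^2, & \tilde\xi_j\sin\tilde\xi_j-l\cos\tilde\xi_j&=0, & (j-1)\pi&<\tilde\xi_j<(j-\tfrac12)\pi .
\end{align*}
In particular, $\nu_j\asymp\mu_j\asymp j^2$.

\section{Controller Design and Main Results}\label{sec:main}
\subsection{Controller Design}
Let $0<h\le1$ and $t_k=kh$. Every agent runs the same controller on its own samples, so we omit the index $i$. The design has one parameter, an integer $n$ with $1\le n\le h^{-1/2}$.

Following \cite{BZZZ}, let $v$ be a copy of \eqref{agent} with the same inputs, no disturbances, and zero initial data. Then $w=u-v$ solves \eqref{w}, and the controller can compute
\[
Y_k:=y(kh)-v_x(0,kh),\qquad Z_k:=z(kh)-v(1,kh),\qquad k\ge1 .
\]
Set $Y_k=Z_k=0$ for $k\le0$. For a sequence $\phi=(\phi_k)$, let $\cH\phi$ be the function that agrees on $(kh,(k+1)h]$ with the polynomial of degree less than $m$ through the points $(jh,\phi_j)$, $k-m<j\le k$. For $m=1$, this is the zero-order hold. An operator on sequences is applied to a function by applying it to the samples at the points $kh$.

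First, we drive the observer of \cite{BZZZ} with the held flux samples:
\begin{equation}\label{observer}
\hat w_t=\alpha\hat w_{xx}-\lambda\hat w,\quad
\hat w_x(0,t)=(\cH Y)(t),\quad
\hat w_x(1,t)=-l\hat w(1,t),\quad \hat w(\cdot,0)=0 .
\end{equation}
Its estimate is $\bar q(t):=\hat w(0,t)$, extended by zero to $t\le0$.

Second, we filter the far-end samples. Let $M:=\lfloor 1/(n^2h)\rfloor$, $\bar h:=Mh$, and $(S\phi)_k:=\phi_{k-1}$, and put
\begin{equation}\label{B}
\cB:=\Delta(0)\prod_{j=1}^n\frac{I-e^{-\nu_j\bar h}S^M}{1-e^{-\nu_j\bar h}} .
\end{equation}
Let $\kappa$ be the law of $\sum_{j\ge1}X_j$, where the $X_j$ are independent, $X_j$ is exponential with rate $\nu_j$ for $j>n$, and $X_j$ is exponential with rate $\nu_j$ conditioned to lie in $[0,\bar h]$ for $j\le n$. Write $\cK\phi:=\kappa*\phi$. We will show that $\cB Z$ recovers the samples of $\cK q$, an average of past values of $q$ with mean lag $O(1/n)$.

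Finally, we use \eqref{observer} only to estimate the remainder $q-\cK q$:
\begin{equation}\label{law}
\hat q_k:=(\cB Z)_k+(\bar q-\cK\bar q)(kh),\qquad
U_0:=r-\cH\hat q,\qquad U_1:=0 .
\end{equation}

\subsection{Main Results}
The first result estimates the performance of this controller.

\begin{theorem}\label{thm:upper}
There is a constant $C_1\ge1$ such that, for $0<h\le1$, $1\le n\le h^{-1/2}$, all initial data, and all disturbances in $\cD(L,a)$, the controller \eqref{law} gives
\begin{equation}\label{upper}
\etr\le e^{C_1n}a+C\,\frac{Lh^{m-1/2}}{\sqrt n}.
\end{equation}
\end{theorem}

In the remaining results, $h_0\in(0,1]$ is a constant depending only on $\alpha,\lambda,l$, and $m$. The second result shows that \eqref{law}, with a suitable $n$, has the optimal order.

\begin{theorem}\label{thm:both}
For $0<h\le h_0$, $L>0$, and $a\ge0$,
\begin{equation}\label{both}
\cE_{yz}(h,L,a)\asymp a+\frac{Lh^{m-1/2}}{\sqrt\Lambda},\qquad
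\Lambda:=\min\Big\{h^{-1/2},\ \ln\Big(e+\frac{Lh^{m-1/2}}{a}\Big)\Big\},
\end{equation}
where $\Lambda:=h^{-1/2}$ if $a=0$. In particular,
\[
\cE_{yz}(h,L,0)\asymp Lh^{m-1/4}.
\]
\end{theorem}

The third result shows that both outputs are needed for this order.

\begin{theorem}\label{thm:single}
For $0<h\le h_0$, $L>0$, and $a\ge0$,
\[
\cE_y(h,L,a)\asymp a+Lh^{m-1/2},\qquad \cE_z(h,L,0)\asymp Lh^{m/2}.
\]
The first order is attained by the observer \eqref{observer} alone, that is, by taking $\hat q_k=\bar q(kh)$ in \eqref{law}.
\end{theorem}

The fourth result describes the possible linear asymptotic gains. Its first part therefore applies to every ISS estimate with linear gains in $f^{(i)}$ and $\partial_t^mq^{(i)}$.

\begin{theorem}\label{thm:gain}
For $0<h\le h_0$ and $\gamma\ge0$, put
\[
\beta_*(h,\gamma):=\frac{h^{m-1/2}}{\sqrt{\min\{h^{-1/2},\ln(e+\gamma)\}}}.
\]
Suppose that a sampled-data controller with dwell time $h$ satisfies
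\begin{equation}\label{gain}
E\le\gamma a+\beta L
\end{equation}
for all $L>0$ and $a\ge0$, all disturbances in $\cD(L,a)$, and all initial data. Then $\beta\ge c\beta_*(h,\gamma)$. Conversely, if $\gamma\ge2e^{C_1}$, then \eqref{law} with a suitable $n$ satisfies \eqref{gain} with $\beta=C\beta_*(h,\gamma)$.
\end{theorem}

\begin{remark}
The lower bounds hold for any fixed initial data, even if the controller knows them, and only one agent has to be disturbed. No constant depends on $N$.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:gain}, if $\gamma$ stays bounded as $h\to0$, the order of the sampled observer of \cite{BZZZ} cannot be improved. A gain that is polynomial in $1/h$ improves it at most by a factor of order $\sqrt{\ln(1/h)}$. To reach $\beta=O(h^{m-1/4})$, the logarithm of $\gamma$ must be at least of order $h^{-1/2}$.
\end{remark}

\begin{remark}
In \cite{BZZZ}, the applied inputs contain further disturbances $d_0$ and $d_1$, and the copy $v$ is driven by the applied inputs. Under that convention $w$ does not depend on $d_0$ and $d_1$. The comparison argument at the end of the proof of Theorem~\ref{thm:upper} then adds $\max_i(\|d_0^{(i)}\|_\infty+\|d_1^{(i)}\|_\infty/l)$ to \eqref{upper}. The lower bounds already hold with $d_0=d_1=0$.
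\end{remark}

\section{Well-Posedness and Input--Output Analysis}\label{sec:io}
A controller in Definition~\ref{def:controller} fixes the inputs on $(t_k,t_{k+1}]$ at time $t_k$. On this interval, each agent solves a linear parabolic problem with given $C^1$ boundary data and a bounded source. By standard parabolic theory, this problem has a unique mild solution. The solution is bounded, obeys the comparison principle, and belongs to $C^1([0,1])$ at every $t\in(t_k,t_{k+1}]$. The next samples are therefore defined. Since $t_k\ge kh$, the closed loop has a unique global solution.

The following two lemmas collect the properties of \eqref{w} that are used later.

\begin{lemma}\label{lem:entire}
Write $g(x,s)=\sum_{j\ge0}g_j(x)s^j$. Then
\begin{gather}
|P(s)|\le Ce^{C\sqrt{|s|}}\quad(s\in\mathbb C),\qquad
\|g_j\|_{C^2([0,1])}\le\frac{C^{j+1}}{(j!)^2},\label{entire-up}\\
\Delta(s)=\Delta(0)\prod_{j\ge1}\Big(1+\frac{s}{\nu_j}\Big),\label{product}\\
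\min\{|\Delta(s)|,|P(s)|\}\ge ce^{c_0\sqrt{|s|}}\quad(\operatorname{Re}s\ge-\lambda).\label{entire-low}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{g}, the functions $g$, $g_x$, and $g_{xx}$ are bounded by $Ce^{C\sqrt{|s|}}$. Cauchy's estimate on the circle $|s|=j^2$ gives \eqref{entire-up}. The functions $\Delta$ and $P$ have order at most $1/2$, so Hadamard's factorization theorem gives \eqref{product}, and also
\[
\Delta(s)=(1+l)\prod_{j\ge1}\Big(1+\frac{s+\lambda}{\alpha\xi_j^2}\Big),\qquad
P(s)=l\prod_{j\ge1}\Big(1+\frac{s+\lambda}{\alpha\tilde\xi_j^2}\Big).
\]
For $\operatorname{Re}s\ge-\lambda$, every factor in these two products has modulus at least $1$. Those with $\alpha\pi^2j^2\le|s+\lambda|$ have modulus at least $\sqrt2$. This proves \eqref{entire-low}.
\end{proof}

\begin{lemma}\label{lem:kernels}
Let $f=0$, and let $q\in C^1(\R)$ and $q'$ have at most polynomial growth. The solution of \eqref{w} on $[0,1]\times\R$ with at most polynomial growth satisfies
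\begin{equation}\label{io}
q=-K_0*Y,\qquad Y=-\frac{P(0)}{\Delta(0)}\,q-K_1*q',\qquad Z=K_2*q .
\end{equation}
The kernels vanish for $t<0$, decay exponentially, and have the following properties.
\begin{enumerate}[(i)]
\item $K_0$ and $K_1$ are positive and decreasing on $(0,\infty)$. For $K\in\{K_0,K_1\}$ and $t,\tau>0$,
\begin{equation}\label{shift}
K(t)\le Ct^{-1/2},\qquad \|K-K(\cdot-\tau)\|_1\le C\sqrt\tau .
\end{equation}
\item $|K_1'(t)|\le Ct^{-3/2}$ for $t>0$, and $|K_1'(t)|\ge ct^{-3/2}$ for $0<t\le1$.
\item $K_2$ has Laplace transform $1/\Delta$. There is $c_1\in(0,1]$ such that, if $0<T\le1$ and $q=0$ on $(-\infty,-2T]$, then
\begin{equation}\label{far}
|Z(t)|+|Z'(t)|\le Ce^{-c_1/T}\|q\|_\infty\qquad(t\le0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_j$ and $\tilde\phi_j$ be the $L^2$-normalized multiples of $\sin(\xi_jx)$ and $\cos(\tilde\xi_jx)$. The squared $L^2$ norms of these sines and cosines lie in $[1/2,1]$, so $\phi_j'(0)^2\asymp j^2$ and $\tilde\phi_j(0)^2\asymp1$.

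Regard $Y$ as Neumann data and expand $w$ in the $\tilde\phi_j$. The $j$-th coefficient solves $w_j'=-\mu_jw_j-\alpha\tilde\phi_j(0)Y$. Next, let $W:=g(\cdot,0)/\Delta(0)$ and expand $w-Wq$ in the $\phi_j$. This function has homogeneous boundary conditions and source $-Wq'$, and Green's formula gives $\int_0^1W\phi_j\dd x=\alpha\phi_j'(0)/\nu_j$. The two expansions yield the first two identities in \eqref{io}, with
\[
K_0(t)=\alpha\sum_{j\ge1}\tilde\phi_j(0)^2e^{-\mu_jt},\qquad
K_1(t)=\alpha\sum_{j\ge1}\frac{\phi_j'(0)^2}{\nu_j}e^{-\nu_jt}\qquad(t>0).
\]
All coefficients are $\asymp1$ and all decay rates are $\asymp j^2$. The pointwise upper bounds in (i) and (ii) follow from $\sum_je^{-cj^2t}\le Ct^{-1/2}$ and $\sum_jj^2e^{-cj^2t}\le Ct^{-3/2}$. The terms with $t^{-1/2}\le j\le2t^{-1/2}$ give the lower bound in (ii). By monotonicity, $\|K-K(\cdot-\tau)\|_1=2\int_0^\tau K\dd t$, which completes (i).

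The third identity in \eqref{io} holds with
\[
K_2(t)=\frac1{2\pi\ii}\int_{\operatorname{Re}s=\sigma}\frac{e^{st}}{\Delta(s)}\dd s,
\]
where $\sigma\ge-\lambda$ is arbitrary. By \eqref{entire-low}, $K_2$ is smooth on $\R$, vanishes for $t\le0$, and decays exponentially. The same bound gives $|K_2(t)|+|K_2'(t)|\le C\exp(\sigma t-c_0\sqrt\sigma/2)$ for all $\sigma\ge0$. For $0\le t\le2T$ and $\sqrt\sigma=c_0/(8T)$, the exponent is at most $-c_0^2/(32T)$. This proves \eqref{far}.
\end{proof}

\section{Robustness and Optimality Analysis}\label{sec:proofs}
We first analyze the proposed controller. We then construct disturbances that leave no trace in the samples and derive the lower bounds from them. Throughout this section, $0<h\le1$ and
\[
D:=Lh^{m-1/2}.
\]

\subsection{Robustness Analysis for the Proposed Controller}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Extend $q$ to $t<0$ by its Taylor polynomial of degree $m$ at $0$. Then $q\in C^m(\R)$ and $\|\partial_t^mq\|_\infty\le L$. In Steps 1--3, $Y$ and $Z$ are the outputs in \eqref{io}, and the estimator is fed with their samples for all $k\in\mathbb Z$, with $\bar q=-K_0*\cH Y$. Step 4 returns to the actual data.

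\smallskip
\textbf{Step 1:} Estimate the hold errors. The operator $\cH$ reproduces polynomials of degree less than $m$, and its norm in $\|\cdot\|_\infty$ depends only on $m$. Subtracting a local Taylor polynomial therefore gives, for $\phi\in C^{m-1}(\R)$,
\[
\|\phi-\cH\phi\|_\infty\le Ch^{m-1}\sup_{|t-t'|\le mh}|\partial_t^{m-1}\phi(t)-\partial_t^{m-1}\phi(t')|.
\]
By \eqref{io}, $\partial_t^{m-1}Y=-(P(0)/\Delta(0))\partial_t^{m-1}q-K_1*\partial_t^mq$. By \eqref{shift}, its increments over distances at most $mh$ are bounded by $CL\sqrt h$. Hence
\begin{equation}\label{hold}
\|q-\cH q\|_\infty\le CLh^m,\qquad \|Y-\cH Y\|_\infty\le CD .
\end{equation}

\textbf{Step 2:} Analyze the filter $\cB$. For $j\le n$, the law of $X_j$ has Laplace transform
\[
\frac{1}{1+s/\nu_j}\cdot\frac{1-e^{-\nu_j\bar h}e^{-s\bar h}}{1-e^{-\nu_j\bar h}} .
\]
For $j>n$, only the first factor is present. The shift $S^M$ is a delay by $\bar h$, and $K_2$ has Laplace transform $1/\Delta$. Thus \eqref{B} and \eqref{product} give the exact identity
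\begin{equation}\label{exact}
(\cB Z)_k=(\cK q)(kh)\qquad(k\in\mathbb Z).
\end{equation}
Since $1/(2n^2)\le\bar h\le1/n^2$, the mean of $\kappa$ satisfies
\begin{equation}\label{mean}
\bar\tau:=\int_0^\infty\tau\,\kappa(\mathrm d\tau)\le n\bar h+\sum_{j>n}\frac1{\nu_j}\le\frac Cn .
\end{equation}
Using $\coth x\le1+1/x$ and $n!\ge(n/e)^n$, we bound the sum of the absolute values of the coefficients of $\cB$ by
\begin{equation}\label{Bnorm}
\Delta(0)\prod_{j=1}^n\coth\frac{\nu_j\bar h}{2}\le\Delta(0)\prod_{j=1}^n\frac{Cn^2}{j^2}\le e^{Cn}.
\end{equation}

\textbf{Step 3:} Estimate the error at the sampling instants. By \eqref{law}, \eqref{exact}, and \eqref{io},
\[
q(kh)-\hat q_k=\big((I-\cK)(q-\bar q)\big)(kh)
=-\big((K_0-\cK K_0)*(Y-\cH Y)\big)(kh).
\]
By \eqref{shift} and Jensen's inequality,
\[
\|K_0-\cK K_0\|_1\le C\int_0^\infty\sqrt\tau\,\kappa(\mathrm d\tau)\le C\sqrt{\bar\tau}.
\]
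Together with \eqref{hold} and \eqref{mean}, this gives
\begin{equation}\label{sample-error}
|q(kh)-\hat q_k|\le CD/\sqrt n .
\end{equation}

\textbf{Step 4:} Include $f$ and the initial data. For $t\ge0$, write the actual solution as $w=w^q+w^f+w^0$. Here $w^q$ is the solution used above, $w^f$ is the response to $f$ with zero initial and boundary data, and $w^0$ solves the homogeneous problem.

By comparison, $|w^f(x,t)|\le ax(2-x)/(2\alpha)$. Both outputs of $w^f$ are therefore bounded by $a/\alpha$. By \eqref{Bnorm} and $K_0\in L^1$, they contribute at most $e^{Cn}a$ to $\hat q_k$.

The outputs of $w^0$ decay exponentially for $t\ge h$. The samples of $w^q$ with $k\le0$, which the actual controller replaces by zero, grow at most polynomially in $|k|$. The map from the samples to $(\hat q_k)$ is a causal time-invariant filter. Its coefficients decay exponentially, because $K_0$ decays exponentially and $\kappa$ has a finite exponential moment. The last two groups of samples thus contribute $o(1)$ as $k\to\infty$. Since $Lh^m\le D/\sqrt n$, \eqref{hold} and \eqref{sample-error} give, for the actual controller,
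\begin{equation}\label{estimation}
\limsup_{t\to\infty}|q(t)-(\cH\hat q)(t)|\le e^{Cn}a+CD/\sqrt n .
\end{equation}

The tracking error $\tilde u=u-u^{\rm ref}$ solves \eqref{w} with $q-\cH\hat q$ in place of $q$. For $t\ge t_*>0$, comparison with a supersolution that is constant in $x$ gives
\[
\|\tilde u(\cdot,t)\|_\infty\le e^{-\lambda(t-t_*)}\|\tilde u(\cdot,t_*)\|_\infty+\sup_{[t_*,\infty)}|q-\cH\hat q|+\frac a\lambda .
\]
Let $t\to\infty$ and then $t_*\to\infty$. With \eqref{estimation}, this proves \eqref{upper}.
\end{proof}

\subsection{Construction of Hidden Disturbances}
A \emph{sampling set} is a finite set $\cT\subset(-\infty,0]$ whose points are at least $h$ apart. A \emph{pulse of radius $R$} is a pair $q\in C^m(\R)$, $f\in C([0,1]\times\R)$ that vanishes for $|t|\ge R$. Its response is the solution $w$ of \eqref{w} that vanishes for $t\le-R$, and its \emph{height} is $\|w(\cdot,0)\|_\infty$, which is at least $|q(0)|$. The pulse is \emph{admissible} if $\|\partial_t^mq\|_\infty\le L$ and $\|f\|_\infty\le a$. It is \emph{hidden on $\cT$} if the available outputs of $w$ vanish on $\cT$.

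\begin{lemma}\label{lem:adversary}
Let $R,\theta>0$. Suppose that for every sampling set $\cT$ there is an admissible pulse of radius $R$ and height at least $\theta$ that is hidden on $\cT$. Then, for every controller with dwell time $h$ and all initial data, some disturbance in $\cD(L,a)$ gives $\esy\ge\theta$.
\end{lemma}

\begin{proof}
Only agent $1$ is disturbed. We choose pulses centered at $\tau_j:=2jR$, $j\ge1$, one after another.

Run the closed loop with the first $j-1$ pulses. Its sampling instants in $(0,\tau_j]$ form a set $\tau_j+\cT$, where $\cT$ is a sampling set. Take the pulse provided for $\cT$, translate it by $\tau_j$, and add it with either sign. By linearity of the plant and induction over the sampling instants, the controller receives the same samples at the same instants up to $\tau_j$. It therefore applies the same inputs on $(0,\tau_j]$. The difference $u^{(1)}-u^{(2)}$ at time $\tau_j$ changes by $\pm w(\cdot,0)$. For one of the two signs its norm is at least $\theta$, and we keep that sign.

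Later pulses vanish on $[0,\tau_j]$ and do not affect this inequality. At each time at most one pulse is active, so the sum of all pulses belongs to $\cD(L,a)$.
\end{proof}

Fix $\psi\in C_c^\infty((-1,1))$ with $\psi(0)=1$. The next lemma hides a pulse of duration $T$ from the flux sensor by placing a small bump just before each sampling instant.

\begin{lemma}\label{lem:flux}
Let $h\le T\le1$, and let $\cT$ be a sampling set. There is $q\in C_c^\infty((-2T,T))$ whose response, with $f=0$, satisfies $Y=0$ on $\cT$, and such that
\[
q(0)=1,\qquad \|q\|_\infty\le C,\qquad \|\partial_t^mq\|_\infty\le Ch^{1/2-m}T^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $Y_*$ be the flux produced by $\psi(t/T)$. By \eqref{io} and \eqref{shift},
\[
|Y_*(t)|\le C+\frac CT\int_0^TK_1(s)\dd s\le CT^{-1/2}\qquad(t\le0).
\]
Fix $\chi\in C_c^\infty((-1,0))$ with $\chi\ge0$ and $\int\chi=1$. Let $\delta=\varepsilon h$, where $\varepsilon\in(0,1)$ is chosen below. The flux $Y_\delta$ produced by $\chi(t/\delta)$ vanishes for $t\le-\delta$. For $t\ge0$, integration by parts in \eqref{io} gives
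\[
Y_\delta(t)=\int_{-\delta}^0|K_1'(t-s)|\,\chi(s/\delta)\dd s .
\]
By Lemma~\ref{lem:kernels}(ii), $Y_\delta(0)\ge c\delta^{-1/2}$, and $0\le Y_\delta(t)\le C\delta t^{-3/2}$ for $t>0$.

Let $\cT':=\cT\cap(-T,0]$. In each row of the matrix $(Y_\delta(\tau-\tau'))_{\tau,\tau'\in\cT'}$, the off-diagonal entries are nonnegative and have sum at most
\[
C\delta\sum_{j\ge1}(jh)^{-3/2}\le C\varepsilon^{3/2}\delta^{-1/2}.
\]
Fix $\varepsilon$, independently of $h$, $T$, and $\cT$, so that this is at most $Y_\delta(0)/2$. By diagonal dominance, there are numbers $\sigma_\tau$, $\tau\in\cT'$, with
\[
\sum_{\tau'\in\cT'}\sigma_{\tau'}Y_\delta(\tau-\tau')=-Y_*(\tau),\qquad |\sigma_\tau|\le C\sqrt{h/T}.
\]
Define
\[
q(t):=\psi(t/T)+\sum_{\tau\in\cT'}\sigma_\tau\,\chi\big((t-\tau)/\delta\big).
\]
Its flux vanishes on $\cT'$. If $\tau\in\cT\setminus\cT'$, then $q=0$ on $(-\infty,\tau]$ because $\delta<h$, so $Y(\tau)=0$ as well. The bumps have disjoint supports and vanish at $0$. Hence $q(0)=1$, $\|q\|_\infty\le C$, and
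\[
\|\partial_t^mq\|_\infty\le CT^{-m}+Ch^{-m}\sqrt{h/T}\le Ch^{1/2-m}T^{-1/2},
\]
where the last inequality uses $h\le T$.
\end{proof}

By \eqref{far}, the far-end samples of this pulse are $O(e^{-c_1/T})$. The following lemma removes them exactly without changing the flux samples.

\begin{lemma}\label{lem:interp}
There is a constant $C_2$, and for each $h\in(0,1]$ there is $R(h)\ge5$, with the following property. Let $\cT$ be a sampling set, and let $(\zeta_\tau)_{\tau\in\cT}$ be real numbers with $|\zeta_\tau|\le1$ and with $\zeta_\tau=0$ for $\tau<-2$. Then there is $q\in C_c^\infty((-R(h),R(h)))$ whose response, with $f=0$, satisfies
\[
Y(\tau)=0,\quad Z(\tau)=\zeta_\tau\quad(\tau\in\cT),
\qquad\text{and}\qquad
\|q\|_\infty+\|\partial_t^mq\|_\infty\le e^{C_2/\sqrt h}.
\]
\end{lemma}

\begin{proof}
We construct the far-end output first. One frequency band fits its samples. A higher band, which is much more strongly attenuated across the domain, cancels the flux samples.

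\smallskip
\textbf{Step 1:} Choose two interpolation kernels. Let $\varpi(t):=1+|t|/h$. For a vector $\sigma$ indexed by $\cT$ and a function $k$ on $\R$, put
\[
|\sigma|_\varpi:=\max_{\tau\in\cT}\varpi(\tau)|\sigma_\tau|,\qquad [k]:=\sup_{t\in\R}\varpi(t)^3|k(t)|.
\]
Since $\varpi(t)\le\varpi(t-\tau)\varpi(\tau)$ and $\sum_{\tau\in\cT}\varpi(t-\tau)^{-2}\le4$, we have
\begin{equation}\label{weighted}
\varpi(t)\Big|\sum_{\tau\in\cT}\sigma_\tau k(t-\tau)\Big|\le4[k]\,|\sigma|_\varpi\qquad(t\in\R).
\end{equation}
We call $(k(\tau-\tau'))_{\tau,\tau'\in\cT}$ the matrix of $k$. Its operator norm for $|\cdot|_\varpi$ is at most $4[k]$.

Fix a real even $\rho\in C_c^\infty((-1,1))$ with integral $1$, and let $\eta(t):=\int\rho(\omega)e^{\ii\omega t}\dd\omega$. For $J\ge1$ and $J'\ge2J$, let
\[
k_0(t):=\eta(Jt/h),\qquad k_1(t):=\eta(Jt/h)\cos(J't/h),
\]
and let $A_0$ and $A_1$ be their matrices. For $b\in\{0,1\}$ we have $k_b(0)=1$, and $\varpi(t)^3|k_b(t)|\le CJ^{-3}$ for $|t|\ge h$. Applying \eqref{weighted} to the restriction of $k_b$ to $|t|\ge h$, we can fix $J$, independently of $h$, $\cT$, and $J'$, so that
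\begin{equation}\label{near-identity}
\|A_0-I\|\le\tfrac14,\qquad \|A_1-I\|\le\tfrac14 .
\end{equation}

\textbf{Step 2:} Solve the interpolation problem. The Fourier transforms of $k_0$ and $k_1$ are supported in
\[
\Sigma_0:=\{|\omega|\le J/h\},\qquad \Sigma_1:=\{(J'-J)/h\le|\omega|\le(J'+J)/h\}.
\]
Let $F(\partial_t)$ denote the Fourier multiplier with symbol $F(\ii\omega)$. If $F$ is analytic near the closed $\lambda$-neighborhood of $\ii\Sigma_b$, then
\begin{equation}\label{multiplier}
[F(\partial_t)k_b]\le Ch^{-3}\sup\{|F(s)|:\operatorname{dist}(s,\ii\Sigma_b)\le\lambda\},
\end{equation}
with $C$ independent of $J'$. To see this, note that for $\omega_0\in\{0,\pm J'/h\}$,
\[
F(\partial_t)\big(\eta(Jt/h)e^{\ii\omega_0t}\big)
=e^{\ii\omega_0t}\int\rho(\omega)F(\ii\omega_0+\ii J\omega/h)\,e^{\ii\omega Jt/h}\dd\omega .
\]
Estimate the integral directly for $|t|\le h$. For $|t|>h$, integrate by parts three times and use Cauchy's estimates on discs of radius $\lambda$.

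Let $\tilde k_1:=(1/P)(\partial_t)k_1$. Let $G$ and $B$ be the matrices of $P(\partial_t)k_0$ and $\tilde k_1$, respectively. Both functions are real, since $P$ has real Taylor coefficients. By \eqref{entire-up}, \eqref{entire-low}, \eqref{multiplier}, and $h^{-3}\le e^{6/\sqrt h}$,
\[
\|G\|\le\exp\frac{C}{\sqrt h},\qquad
\|B\|\le\exp\frac{C-c_0\sqrt{J'-J}}{\sqrt h},
\]
with $C$ independent of $J'$. Fix $J'$ so large that $\|B\|\,\|G\|\le1/8$ for all $h\le1$ and all $\cT$. By \eqref{near-identity}, $\|A_1^{-1}\|\le4/3$ and $\|A_0-BA_1^{-1}G-I\|\le1/2$. We may therefore define
\begin{gather*}
\sigma:=(A_0-BA_1^{-1}G)^{-1}\zeta,\qquad \tilde\sigma:=-A_1^{-1}G\sigma,\\
\Phi(t):=\sum_{\tau\in\cT}\big(\sigma_\tau k_0(t-\tau)+\tilde\sigma_\tau\tilde k_1(t-\tau)\big).
\end{gather*}
Then $A_0\sigma+B\tilde\sigma=\zeta$ and $G\sigma+A_1\tilde\sigma=0$, which means that
\begin{equation}\label{fit}
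\Phi(\tau)=\zeta_\tau,\qquad (P(\partial_t)\Phi)(\tau)=0\qquad(\tau\in\cT).
\end{equation}
Since $|\zeta|_\varpi\le3/h$, we have $|\sigma|_\varpi+|\tilde\sigma|_\varpi\le e^{C/\sqrt h}$. Apply \eqref{multiplier} with $F(s)=s^j$ to $k_0$ and with $F(s)=s^j/P(s)$ to $k_1$. By \eqref{weighted},
\begin{equation}\label{Phi}
|\partial_t^j\Phi(t)|\le\frac{e^{C/\sqrt h}(C/h)^j}{\varpi(t)}\qquad(j\ge0,\ t\in\R).
\end{equation}

\textbf{Step 3:} Cut off between samples and recover $q$. Let $R\ge5$. The interval $(-R,-R+2h)$ contains an open interval $I_-$ of length $h$ that does not meet $\cT$. Indeed, take $(-R,-R+h)$ unless it contains a point $\tau\in\cT$, in which case take $(\tau,\tau+h)$. Let $I_+:=(R-h,R)$.

Fix a smooth step function that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, and whose $j$-th derivative is bounded by $C^{j+1}(j!)^{3/2}$. Such functions exist because the Gevrey class of order $3/2$ is not quasi-analytic. Let $\chi_R$ rise from $0$ to $1$ on $I_-$ and fall back to $0$ on $I_+$ by rescaled copies of this step, and be locally constant elsewhere. Put $\varphi:=\chi_R\Phi$. By \eqref{Phi} and the Leibniz rule,
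\begin{equation}\label{gevrey}
|\partial_t^j\varphi(t)|\le\frac{A(h)^{j+1}(j!)^{3/2}}{\varpi(t)},
\end{equation}
where $A(h)$ does not depend on $R$, $\cT$, or $\zeta$. As in \cite{LMR}, define
\[
w(x,t):=\sum_{j\ge0}g_j(x)\,\partial_t^j\varphi(t),\qquad q(t):=w(0,t).
\]
By \eqref{entire-up} and \eqref{gevrey}, the series can be differentiated termwise twice in $x$ and any number of times in $t$. The identities for $g$ give $\alpha g_j''=\lambda g_j+g_{j-1}$, with $g_{-1}=0$. They also give $g_0(1)=1$, $g_0'(1)=-l$, and $g_j(1)=g_j'(1)=0$ for $j\ge1$. Hence $w$ solves \eqref{w} with $f=0$, has compact time support in $(-R,R)$, and has far-end output $Z=\varphi$.

Near each $\tau\in\cT$, the function $\chi_R$ is identically $1$ or identically $0$. In the first case, $Z(\tau)=\Phi(\tau)$ and
\[
Y(\tau)=\sum_{j\ge0}g_j'(0)\,\partial_t^j\Phi(\tau)=-(P(\partial_t)\Phi)(\tau),
\]
because the Taylor series of $P$ converges uniformly on $\ii(\Sigma_0\cup\Sigma_1)$. Then \eqref{fit} gives the required values. In the second case, $\tau<-2$, and $Y(\tau)=Z(\tau)=0=\zeta_\tau$.

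It remains to bound $q$. Outside $I_-\cup I_+$, the function $\chi_R$ is locally constant. There \eqref{entire-up} and \eqref{Phi} give
\[
|q(t)|+|\partial_t^mq(t)|\le e^{C/\sqrt h}(C/h)^m\sum_{j\ge0}\frac{(C/h)^j}{(j!)^2}\le e^{C/\sqrt h},
\]
since $\sum_jx^j/(j!)^2\le e^{2\sqrt x}$ for $x\ge0$. On $I_-\cup I_+$ we have $\varpi\ge R/2$. There \eqref{entire-up} and \eqref{gevrey} bound the same quantity by $A'(h)/R$, where $A'(h)$ does not depend on $R$, $\cT$, or $\zeta$. The choice $R(h):=\max\{5,A'(h)\}$ completes the proof.
\end{proof}

\subsection{Optimality Analysis for the Closed-Loop System}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Note that $\Lambda\ge1$. There are four steps.

\smallskip
\textbf{Step 1:} Prove the upper bound. Take $n:=\max\{1,\lfloor\Lambda/(2C_1)\rfloor\}$. Then $c\Lambda\le n\le h^{-1/2}$, so the second term in \eqref{upper} is at most $CD/\sqrt\Lambda$. If $a>0$, then $\Lambda\le\ln(e+D/a)\le e+D/a$, and
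\[
e^{C_1n}a\le Ca\sqrt{e+D/a}\le Ca\,\frac{e+D/a}{\sqrt\Lambda}\le C\Big(a+\frac{D}{\sqrt\Lambda}\Big).
\]

\textbf{Step 2:} Prove the lower bound $ca$. For $a>0$, let $w(x,t):=\varepsilon a\,\psi(2x-1)\psi(t)$, $q:=0$, and $f:=w_t-\alpha w_{xx}+\lambda w$. For a small constant $\varepsilon>0$, this is an admissible pulse of radius $1$ and height at least $\varepsilon a$. Both of its outputs vanish identically. Lemma~\ref{lem:adversary} gives $\cE_{yz}\ge ca$. It remains to show that $\cE_{yz}\ge cD/\sqrt\Lambda$.

\smallskip
\textbf{Step 3:} Treat the case $\Lambda<h^{-1/2}$. Here $a>0$ and $\Lambda=\ln(e+D/a)$. Put $T:=c_1/\Lambda$. If $h_0\le c_1^2$, then $h\le c_1\sqrt h\le T\le1$. Given a sampling set $\cT$, let $q$ be the function from Lemma~\ref{lem:flux} multiplied by $\theta:=\varepsilon D\sqrt T$, and let $w$ be its response. By that lemma and \eqref{far},
\[
\|\partial_t^mq\|_\infty\le C\varepsilon L,\qquad
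|Z(t)|+|Z'(t)|\le C\varepsilon De^{-\Lambda}\le C\varepsilon a\quad(t\le0).
\]
The polynomial $\Theta(x):=x^2(3+l-(2+l)x)$ satisfies $\Theta(0)=\Theta'(0)=0$, $\Theta(1)=1$, and $\Theta'(1)=-l$. For $t\le0$, the function $w-\Theta Z$ therefore solves \eqref{w} with the same $q$ and with
\[
f:=-\Theta Z'+(\alpha\Theta''-\lambda\Theta)Z .
\]
It has the same flux output as $w$, and its far-end output is zero. For $t>0$, set $f(x,t):=\max\{1-t,0\}f(x,0)$. Then $\|f\|_\infty\le C\varepsilon a$. For a small constant $\varepsilon$, the pair $(q,f)$ is an admissible pulse of radius $2$ that is hidden on $\cT$. Its height is at least $\theta\ge cD/\sqrt\Lambda$, and Lemma~\ref{lem:adversary} applies.

\smallskip
\textbf{Step 4:} Treat the case $\Lambda=h^{-1/2}$. Put
\begin{equation}\label{T}
T:=\frac{c_1\sqrt h}{C_2+1}.
\end{equation}
For small $h_0$ we have $h\le T\le1$. Given a sampling set $\cT$, let $q$ be the function from Lemma~\ref{lem:flux}. Its far-end samples vanish for $\tau<-2$. By \eqref{far}, they are bounded by $Ce^{-(C_2+1)/\sqrt h}$. After scaling, Lemma~\ref{lem:interp} gives a function $q_*$ with the same far-end samples, zero flux samples, and
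\begin{equation}\label{correction}
\|q_*\|_\infty+\|\partial_t^mq_*\|_\infty\le Ce^{-1/\sqrt h}\le\tfrac12,
\end{equation}
provided that $h_0$ is small enough. The pulse $(q-q_*,0)$ has radius $R(h)$ and is hidden on $\cT$. Its height is at least $1/2$, and $\|\partial_t^m(q-q_*)\|_\infty\le Ch^{1/2-m}T^{-1/2}$. Multiplication by $\varepsilon D\sqrt T$, with a small constant $\varepsilon$, makes it admissible. Its height is then at least $cDh^{1/4}=cD/\sqrt\Lambda$. Lemma~\ref{lem:adversary} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\textbf{Step 1:} Treat the flux output. Take $\hat q_k=\bar q(kh)$. In the setting of Steps 1--3 of the proof of Theorem~\ref{thm:upper},
\[
\|q-\bar q\|_\infty\le\|K_0\|_1\|Y-\cH Y\|_\infty\le CD .
\]
Step 4 of that proof, without the filter $\cB$, gives $\etr\le C(a+D)$. For the lower bound, multiply the function from Lemma~\ref{lem:flux} with $T=1$ by $\varepsilon D$, with a small constant $\varepsilon$, and apply Lemma~\ref{lem:adversary}. This gives $\cE_y\ge cD$. Also $\cE_y\ge\cE_{yz}\ge ca$.

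\smallskip
\textbf{Step 2:} Treat the far-end output, with $a=0$. Take $n=\lfloor h^{-1/2}\rfloor$, and replace the estimate in \eqref{law} by
\[
\hat q_k:=\sum_{j=0}^{m-1}\big((I-\cK)^j\cH\cB Z\big)(kh).
\]
Work again in the setting of Steps 1--3 of the proof of Theorem~\ref{thm:upper}. We have $\|\partial_t^m\cK q\|_\infty\le L$. Hence \eqref{exact} and the first bound in \eqref{hold}, applied to $\cK q$, give $\|\cH\cB Z-\cK q\|_\infty\le CLh^m$. Moreover,
\[
\sum_{j=0}^{m-1}(I-\cK)^j\cK=I-(I-\cK)^m,\qquad \|(I-\cK)\phi\|_\infty\le\bar\tau\|\phi'\|_\infty,
\]
and $\cK$ commutes with differentiation. By \eqref{mean},
\[
|q(kh)-\hat q_k|\le L\bar\tau^m+CLh^m\le CLh^{m/2}.
\]
Step 4 of the proof of Theorem~\ref{thm:upper} gives $\etr\le CLh^{m/2}$.

For the lower bound, take $T$ from \eqref{T} and $q(t)=\psi(t/T)$. Given a sampling set, \eqref{far} and Lemma~\ref{lem:interp} again give $q_*$ with the same far-end samples as $q$ and with \eqref{correction}. For a small constant $\varepsilon$, the pulse $(\varepsilon LT^m(q-q_*),0)$ is admissible and has zero far-end samples. Its height is at least $cLh^{m/2}$. Apply Lemma~\ref{lem:adversary}.
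\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Let $\Lambda_\gamma:=\min\{h^{-1/2},\ln(e+\gamma)\}$. Take $L=1$ and $a=D/(A(e+\gamma)^2)$, where $A\ge1$ is a constant to be chosen. Then $\beta_*=D/\sqrt{\Lambda_\gamma}$. Since $e+D/a\le2A(e+\gamma)^2$, the quantity $\Lambda$ in \eqref{both} is at most $(2+\ln(2A))\Lambda_\gamma$. Also $\gamma a\le D/(A(e+\gamma))\le\beta_*/A$. By \eqref{gain} and Theorem~\ref{thm:both},
\[
\beta\ge\frac{cD}{\sqrt\Lambda}-\gamma a\ge\Big(\frac{c}{\sqrt{2+\ln(2A)}}-\frac1A\Big)\beta_* .
\]
The factor in parentheses is positive for large $A$, which proves the first claim.

For the converse, take $n=\lfloor\min\{h^{-1/2},C_1^{-1}\ln(\gamma/2)\}\rfloor$. Then $n\ge1$, $n\ge c\Lambda_\gamma$, and $2e^{C_1n}\le\gamma$. The claim follows from \eqref{upper} and $E\le2\etr$.
\end{proof}

\begin{remark}
The restriction to point samples is essential. Let $m=1$ and $a=0$, and suppose that the sensor reports the mean flux over each period. Let $\bar Y$ be the piecewise constant function formed by the means of $Y$, and take $\hat q_k=-(K_0*\bar Y)(kh)$. In the setting of Steps 1--3 of the proof of Theorem~\ref{thm:upper}, $Y-\bar Y$ is bounded by $CL\sqrt h$ and has zero mean on each period. Therefore
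\[
|q(kh)-\hat q_k|\le CL\sqrt h\,\Big(\int_0^hK_0\dd t+h\sum_{j\ge1}\big(K_0(jh)-K_0(jh+h)\big)\Big)\le CLh .
\]
One integrating flux sensor thus achieves a better order than any controller in Definition~\ref{def:controller} that uses both outputs.
\end{remark}

\section{Conclusion}\label{sec:end}
For the MAS of \cite{BZZZ}, we determined the optimal order of the asymptotic tracking and synchronization errors under deterministic sampled-data control with exact point samples and small dwell time $h$. The sampled version of the observer of \cite{BZZZ} has the best order, $h^{m-1/2}$, among controllers that use only the flux and among controllers whose in-domain gain stays bounded. Without in-domain disturbances, the far-end output improves this order to $h^{m-1/4}$. Nonlinear feedback, communication, and self-triggering do not improve it further. The optimal constants, randomized sampling instants, and event triggers that monitor the outputs continuously are not covered by these results.

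\end{document}
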